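# Large Bandit Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit game studied by Salomon, many players experiment with a risky action of common unknown value. Payoffs are private, while exits are public and irreversible. His main theorem gives necessary conditions and sufficient conditions for the existence of equilibria in which one delayed wave of exits reveals the state. We give a short, self-contained proof. It replaces the analysis of posterior beliefs along the play by three explicit deviations and one Chernoff bound. The same argument yields the companion result that a first wave which comes too early has bounded mean and, in symmetric equilibria, is asymptotically Poisson.

KEYWORDS: one-arm bandit, large games, exit waves, social learning.

## Introduction

When many agents try out the same risky project, each of them can learn by watching who gives up. If exits are numerous, their number reveals the value of the project. But an agent who expects such a revelation has a reason to wait for it, so it is not clear that a large wave of exits can occur in equilibrium.

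Experimentation with public payoffs was studied by Bolton and Harris [BH99] and by Keller, Rady and Cripps [KRC05]. With private information, Chamley and Gale [CG94] analyse strategic delay, Caplin and Leahy [CL94] obtain a sudden revelation with a continuum of agents, and Murto and Välimäki [MV11] obtain exit waves that remain random in large games. The model considered here comes from Rosenberg, Solan and Vieille [RSV07]. They show that if a single payoff can make a player arbitrarily pessimistic, the exits that follow the first payoff reveal the state.

Salomon [Sal] removes this assumption and gives the conditions under which the revelation can take place at a later stage. His proof, the only one we know of, takes about twenty-five pages. It uses stochastic dominance conditional on survival, a uniform bound on conditional exit probabilities, exponential estimates on public likelihood ratios, and a random walk estimate for all later beliefs. Three observations make these tools unnecessary.

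- On the event that nobody has left yet, the first wave equals a sum of indicators that are independent given the state. We estimate this sum without conditioning on survival.
- One deviation, leaving early, gives an inequality between ex ante expectations. It yields both the necessary incentive constraints and the fact that exits are informative.
- Two more deviations, leaving just after the wave and staying one extra stage, bound the probability that a player ever acts against the message of the wave.

The statements proved below are Salomon's. We also keep three of his ideas: testing the state by counting exits, forbidding early exits and then checking that the ban is not binding, and deriving a contradiction from an empty wave. The cutoff property and the existence of equilibria in the unrestricted game are due to [RSV07]. We prove the versions we need, and claim no novelty for Lemma 3.1 or the fixed point step. Locating an equilibrium in a set that contains best replies to its own elements is classical (compare Basu and Weibull [BW91]). The summation over exit times in Section 3.2.3 is modelled on Wald's error bounds for sequential tests [Wal45]. Beyond elementary probability, we use only the Bellman equation of optimal stopping and the Fan–Glicksberg fixed point theorem.

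Section 1 states the model and the results, Section 2 outlines the argument, and Section 3 contains the proofs.

## 1 Model and results

### 1.1 Model

There are $N$ players. The state $\Theta$ is High ($\Theta=\overline\theta>0$) with probability $p_0$, and Low ($\Theta=\underline\theta<0$) otherwise. We write $\mathbf P_H$ and $\mathbf P_L$ for the two conditional probabilities. Given $\Theta$, the payoffs $X^i_t$ are i.i.d. with mean $\Theta$.

At each stage $t\ge1$, every active player either leaves for good or stays. If player $i$ stays, he receives $X^i_t$, which only he observes. The decisions of the stage are then made public. Players may randomize, using independent private seeds that are uniform on $[0,1]$.

Let $\tau_i\in\{0,1,\dots,\infty\}$ be the last stage at which $i$ stays, and let $\delta\in(0,1)$ be the discount factor. His expected payoff is
$$\mathbf E\sum_{t=1}^{\tau_i}\delta^{t-1}X^i_t=\mathbf E\sum_{t=1}^{\tau_i}\delta^{t-1}\Theta .$$
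Equilibrium means Nash equilibrium. The number of players who have left by the end of stage $t$ is $k_t=\#\{i:\tau_i<t\}$. Sequences of equilibria are indexed by all sufficiently large $N$, and this index is usually omitted.

### 1.2 Cutoff strategies

The *private belief* of player $i$ is $p^i_t=\mathbf P(\Theta=\overline\theta\mid X^i_1,\dots,X^i_t)$. Let $\underline\pi_t$ be the minimum of its support, so that $\underline\pi_0=p_0$. The following assumption is in force throughout.

**Assumption A.** *The law of $p^i_1$ has a density.*

We only use the fact that this law has no atoms.

A *status* of the opponents of $i$ records which of them have left, and when. We write $\blacktriangle$ for the status with no exit. A *cutoff strategy* is a family of numbers $c_t(a)\in[0,1]$, indexed by stages and statuses. A player who uses it and has observed the status $a$ leaves at stage $t$ if and only if $p^i_{t-1}<c_t(a)$.

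### 1.3 Asymptotically deterministic equilibria

#### 1.3.1 Definition

**Definition 1.** *A sequence of equilibria is an asymptotically deterministic equilibrium (ADE) with delay $n$ if, as $N\to\infty$,*
$$\mathbf P(k_{n-1}=0)\to1,\qquad \mathbf P_L(k_{n+1}=N)\to1,\qquad \mathbf P_H(k_l=k_n\text{ for all }l\ge n)\to1 .$$

From now on we fix $n\ge2$. The degenerate value $n=1$ is discussed in Remark 1.

#### 1.3.2 Results

Set
$$\operatorname{myop}(p)=p\overline\theta+(1-p)\underline\theta,\qquad \operatorname{opt}(p)=\frac{p\overline\theta}{1-\delta}+(1-p)\underline\theta,$$
and let $p^*\in(0,1)$ be the zero of $\operatorname{opt}$. For $1\le m<n$, set $b_m=1+\delta+\dots+\delta^{n-m-1}$ and
$$
\begin{aligned}
V_m(p)=b_m\operatorname{myop}(p)+\delta^{n-m}\Big(&\frac{p\overline\theta}{1-\delta}\,\mathbf P_H(p^i_{n-1}>p^*\mid p^i_{m-1}=p)\\
&+(1-p)\underline\theta\;\mathbf P_L(p^i_{n-1}>p^*\mid p^i_{m-1}=p)\Big).
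\end{aligned}
$$
The conditioning means that the belief $p$ is updated with $n-m$ fresh payoffs. Thus $V_m(p)$ is the value at stage $m$ of the following plan: stay through stage $n-1$, stay at stage $n$ if the belief exceeds $p^*$, and from then on act with knowledge of the state.

The inequality $(I_m)$ of [Sal] is $V_m(\underline\pi_{m-1})>0$, and $(\tilde I_m)$ is $V_m(\underline\pi_{m-1})\ge0$. The main theorem is the following.

**Theorem 1.1** ([Sal, Theorem 1.2]). *If $\underline\pi_{n-1}<p^*$ and $(I_1),\dots,(I_{n-1})$ hold, there is an ADE with delay $n$.*

*Conversely, the existence of an ADE with delay $n$ implies $\underline\pi_{n-1}\le p^*$ and $(\tilde I_1),\dots,(\tilde I_{n-1})$. In that case $n$ is the least integer $t\ge1$ with $\underline\pi_{t-1}\le p^*$.*

The equilibria that we construct are in pure cutoff strategies and have no exit before stage $n$. Along the way we prove the next result.

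**Proposition 1.2** ([Sal, Proposition 1.4]). *If $\underline\pi_{n-1}<p^*$, every sequence of equilibria with $\mathbf P(k_{n-1}=0)\to1$ is an ADE with delay $n$.*

(In [Sal], the limit in this hypothesis is misprinted as $0$.)

### 1.4 Other asymptotic equilibria and Poisson behaviour

For $\theta\in\{H,L\}$, put $\lambda_{\theta,N}=\mathbf E_\theta[k_n\mid k_{n-1}=0]$.

**Theorem 1.3** ([Sal, Theorem 1.5]). *Let $\underline\pi_{n-1}>p^*$. Consider a sequence of symmetric equilibria with $\mathbf P(k_{n-1}=0)\to1$ and $\limsup\mathbf P(k_n=0)<1$. Then both sequences $\lambda_{\theta,N}$ are bounded, $\liminf\lambda_{L,N}>0$, and for each $\theta$ and each $k\ge0$,*
$$\mathbf P_\theta(k_n=k\mid k_{n-1}=0)\sim e^{-\lambda_{\theta,N}}\frac{\lambda_{\theta,N}^k}{k!}.$$

Boundedness does not require symmetry.

**Proposition 1.4** ([Sal, Proposition 1.6]). *If $\underline\pi_{n-1}>p^*$, both sequences $\lambda_{\theta,N}$ are bounded along any sequence of equilibria with $\mathbf P(k_{n-1}=0)\to1$.*

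## 2 Sketch of the proofs

Suppose that with high probability nobody leaves before stage $n$. At that stage each player uses a cutoff. It cannot be close to the top of the support of his belief. Otherwise he would either be abandoning a myopically profitable arm, or have paid for information that he almost never uses. Each exit is therefore more likely in the Low state than in the High state, by a fixed factor. If about $\lambda$ exits are expected in the Low state, counting them identifies the state with error at most $e^{-\kappa\lambda}$, for a constant $\kappa>0$.

### 2.1 The deterministic case

If $\underline\pi_{n-1}<p^*$, then $\lambda$ is of order $N$. The probability that a given player acts against a correct verdict of the test is at most a constant times the error of the test. A union bound over the players gives an ADE. Under the inequalities $(I_m)$, waiting for the wave is a best reply, and a fixed point argument gives existence.

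### 2.2 The bounded case

If $\underline\pi_{n-1}>p^*$, an accurate test would make everybody stay, so $\lambda$ is bounded. The wave is then empty with probability bounded away from zero. After an empty wave, a player cannot tell the states apart from $n$ payoffs, so the sequence is not an ADE.

## 3 Proofs

Throughout, $M=\max(\overline\theta,-\underline\theta)/(1-\delta)$. Let $Y$ equal $\overline\theta/(1-\delta)$ in the High state and $\underline\theta$ in the Low state. Then
$$\sum_{s=t}^{\sigma}\delta^{s-t}\Theta\le Y\qquad\text{whenever }t\le\sigma\le\infty. \tag{1}$$

### 3.1 Preliminary results

#### 3.1.1 Beliefs

By Assumption A, $p^i_1\in(0,1)$ almost surely. Hence $0<p_0<1$ and the two payoff distributions are equivalent. Let $R_t$ be the likelihood ratio, High over Low, of the first $t$ payoffs of player $i$. Then
$$p^i_t=\frac{p_0R_t}{p_0R_t+1-p_0},\qquad \mathbf E_LR_t=1 .$$
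For $t\ge1$, in either state, $R_t$ is a product of independent positive variables without atoms. So $R_t$ and $p^i_t$ have no atoms.

Let $F_H$ and $F_L$ be the distribution functions of $p^i_{n-1}$ in the two states. They are continuous. Since $R_{n-1}$ is not constant, $\mathbf P_L(R_{n-1}>1)>0$, that is,
$$F_L(p_0)<1. \tag{2}$$
When $F_L(c)>0$, the ratio $F_H(c)/F_L(c)=\mathbf E_L[R_{n-1}\mid p^i_{n-1}\le c]$ is the mean of $R_{n-1}$ over a lower tail of its distribution. Therefore
$$F_H(c)/F_L(c)\text{ is nondecreasing in }c,\text{ is at most }1,\text{ and is less than }1\text{ if }F_L(c)<1. \tag{3}$$

The same change of measure gives, for $m<n$,
$$
\begin{aligned}
V_m(p)&=b_m\operatorname{myop}(p)+\delta^{n-m}\,\mathbf E\big[\operatorname{opt}(p^i_{n-1})^+\mid p^i_{m-1}=p\big]\\
&=b_m\operatorname{myop}(p)+\delta^{n-m}\,\mathbf E_L\Big[\Big(\frac{p\overline\theta R_{n-m}}{1-\delta}+(1-p)\underline\theta\Big)^+\Big].
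\end{aligned}\tag{4}
$$
So $V_m$ is continuous and $V_m(0)<0$. For $0<p<1$, the last expectation is strictly less than $p\overline\theta/(1-\delta)$, which gives $V_m(p)<\operatorname{opt}(p)$. Hence
$$V_m(p)<0\qquad\text{for all }p\le p^*\text{ and }m<n. \tag{5}$$

#### 3.1.2 Best replies

Fix the strategies of the opponents of player $i$. Let $\alpha_t$ be their status after stage $t$ *in the play where $i$ never leaves*. This is what $i$ observes as long as he is active. Given $\Theta$, the process $(\alpha_t)$ is independent of his payoffs and his seed. For a stage $t$, a status $a$ and $p\in[0,1]$, define
$$w^i_t(p,a)=\sup_\sigma\Big\{p\,\overline\theta\;\mathbf E_H\big[\mathbf 1_{\alpha_{t-1}=a}\,T_\sigma\big]+(1-p)\,\underline\theta\;\mathbf E_L\big[\mathbf 1_{\alpha_{t-1}=a}\,T_\sigma\big]\Big\},\qquad T_\sigma=\sum_{s=t}^\sigma\delta^{s-t}.$$
Here $\sigma\ge t$ is the last stage of staying. The supremum is over all rules that stay at stage $t$ and base each later decision on the statuses and the payoffs $X^i_t,X^i_{t+1},\dots$ observed before it.

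**Lemma 3.1.** *If $\mathbf P(\alpha_{t-1}=a)>0$, then $w^i_t(\cdot,a)$ is strictly increasing and has a zero $c_t(a)\in[0,1]$. These cutoffs, completed arbitrarily at the other statuses, form a best reply. Every best reply almost surely follows them at each stage $t\ge2$ that the player reaches.*

*Proof.* Since $1\le T_\sigma\le1/(1-\delta)$, the function $w^i_t(\cdot,a)$ is a supremum of affine functions whose slopes lie in a compact subset of $(0,\infty)$. So it is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $1$.

Let $v_t$ be the best continuation payoff that $i$ can expect by staying at stage $t$, given his information $\mathcal F_{t-1}$ before that stage. By Bayes' rule and conditional independence, when $p^i_{t-1}=p$ and $\alpha_{t-1}=a$,
$$v_t=\frac{w^i_t(p,a)}{p\,\mathbf P_H(\alpha_{t-1}=a)+(1-p)\,\mathbf P_L(\alpha_{t-1}=a)} .$$
The Bellman equation for this bounded discounted stopping problem is $v_t=\mathbf E[\Theta+\delta v_{t+1}^+\mid\mathcal F_{t-1}]$ (see [CRS71]). By telescoping, the payoff of any strategy equals
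$$\mathbf E\Big[v_1^+-\sum_{t=1}^{\tau_i}\delta^{t-1}v_t^--\delta^{\tau_i}v^+_{\tau_i+1}\Big],$$
where the last term is $0$ if $\tau_i=\infty$. So the best replies are exactly the strategies that almost surely stay when $v_t>0$ and leave when $v_t<0$. For $t\ge2$, ties have probability zero because $p^i_{t-1}$ has no atoms. ∎

We abbreviate $w^i_t(p,\blacktriangle)$ to $w^i_t(p)$. For a given profile, put
$$D=\{k_{n-1}=0\},\qquad \varepsilon=\max\big(\mathbf P_H(D^c),\mathbf P_L(D^c)\big).$$
The condition $\mathbf P(k_{n-1}=0)\to1$ is equivalent to $\varepsilon\to0$. Since $D\subset\{\alpha_{n-1}=\blacktriangle\}$, the choice $\sigma=n$ and inequality (1) give
$$\operatorname{myop}(p)-M\varepsilon\le w^i_n(p)\le\operatorname{opt}(p)+M\varepsilon. \tag{6}$$

We say that a profile has *wave cutoffs* $c_1,\dots,c_N$ if, almost surely on $D$, each player $j$ leaves at stage $n$ exactly when $p^j_{n-1}<c_j$. By Lemma 3.1, every equilibrium with $\varepsilon<1$ has wave cutoffs. In an equilibrium we always take $c_j$ to be the zero of $w^j_n$. Set
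$$S=\#\{j:p^j_{n-1}<c_j\},\qquad \lambda=\mathbf E_LS=\sum_jF_L(c_j).$$
In either state $S$ is a sum of independent indicators, and $k_n=S$ almost surely on $D$.

#### 3.1.3 Counting exits

In the next lemma we use the convention $V_n=\operatorname{opt}$.

**Lemma 3.2.** *Let $\bar c$ satisfy $F_L(\bar c)<1$. There is $\kappa>0$ such that the following hold for every $N$ and every profile whose wave cutoffs are at most $\bar c$.*

*(a) There is a threshold $x$ with $\mathbf P_L(S\le x)\le e^{-\kappa\lambda}$ and $\mathbf P_H(S>x)\le e^{-\kappa\lambda}$.*

*(b) For every player $i$, every $m\le n$ and every $p\in[0,1]$,*
$$w^i_m(p)\ge V_m(p)-M\big(\varepsilon+e^{-\kappa(\lambda-1)}\big).$$

*Proof.* (a) By (3), there is $r\in(0,1)$ with $F_H\le r^2F_L$ on $[0,\bar c]$, so that $\mathbf E_HS\le r^2\lambda$. Independence gives $\mathbf E_\theta z^S\le\exp((z-1)\mathbf E_\theta S)$ for $z>0$. Markov's inequality, with $z=r$ and with $z=1/r$, yields
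$$\mathbf P_L(S\le x)\le r^{-x}e^{-(1-r)\lambda},\qquad \mathbf P_H(S>x)\le r^{x}e^{r(1-r)\lambda}.$$
The product of the two bounds is $e^{-(1-r)^2\lambda}$. Choose $x$ to make them equal, and take $\kappa=(1-r)^2/2$.

(b) Apply the computation in (a) to the opponents of $i$. This gives a test of the state whose error is at most $e^{-\kappa(\lambda-1)}$ in each state. Let $i$ follow the plan that defines $V_m(p)$; for $m=n$, this plan is to stay at stage $n$ and then act according to the state. In place of the state, let him use the verdict of the test applied to the observed number of exits. On $D$, when the verdict is correct, he obtains the same payoff as with the original plan. Elsewhere the difference is at most $M$. ∎

#### 3.1.4 The option of leaving early

**Lemma 3.3.** *Consider a sequence of equilibria with $\varepsilon\to0$.*

*(a) The inequalities $(\tilde I_1),\dots,(\tilde I_{n-1})$ hold.*

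*(b) There is $\bar c$ with $F_L(\bar c)<1$ such that, for large $N$, all wave cutoffs are at most $\bar c$.*

*Proof.* Let $m<n$, and let $A$ be an event determined by the first $m-1$ payoffs of player $i$. He does not gain by leaving at stage $m$ on $A$, so
$$\mathbf E\Big[\mathbf 1_A\sum_{t=m}^{\tau_i}\delta^{t-m}\Theta\Big]\ge0 .$$
On $D$ he stays through stage $n-1$, and he stays at stage $n$ exactly when $p^i_{n-1}\ge c_i$. Hence, by (1),
$$0\le\mathbf E\Big[\mathbf 1_A\Big(b_m\Theta+\delta^{n-m}\,Y\,\mathbf 1_{p^i_{n-1}\ge c_i}\Big)\Big]+M\varepsilon. \tag{7}$$

(a) The conditional mean of $Y$ given his first $n-1$ payoffs is $\operatorname{opt}(p^i_{n-1})$. By (4), the expectation in (7) is therefore at most $\mathbf E[\mathbf 1_AV_m(p^i_{m-1})]$. Take $i=1$ and $A=\{V_m(p^1_{m-1})<0\}$, which does not depend on $N$. Letting $N\to\infty$ shows that $\mathbf P(A)=0$. Since $V_m$ is continuous and $\underline\pi_{m-1}$ belongs to the support of $p^1_{m-1}$, we get $V_m(\underline\pi_{m-1})\ge0$.

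(b) Suppose first that $\operatorname{myop}(p_0)<0$. Inequality (7), with $m=1$ and $A$ the sure event, gives
$$M\big(1-F_H(c_i)\big)\ge-\operatorname{myop}(p_0)-M\varepsilon .$$
So, for large $N$, the numbers $F_H(c_i)$ are uniformly bounded away from $1$. By continuity of $F_H$, the $c_i$ lie below some fixed $\bar c$ with $F_H(\bar c)<1$. Then $F_L(\bar c)<1$ by equivalence.

Suppose now that $\operatorname{myop}(p_0)\ge0$. By (2), there is $\bar c>p_0$ with $F_L(\bar c)<1$. For large $N$, (6) gives $w^i_n(\bar c)\ge\operatorname{myop}(\bar c)-M\varepsilon>0$ for all $i$. Hence $c_i<\bar c$. ∎

Thus Lemma 3.2 applies, for large $N$ and with a fixed $\kappa$, along any sequence of equilibria with $\varepsilon\to0$.

### 3.2 Main theorems

#### 3.2.1 Proposition 1.4

*Proof.* If $\lambda>0$, some player $i$ has $c_i>\underline\pi_{n-1}$. For large $N$, Lemma 3.2(b) then gives
$$0>w^i_n(\underline\pi_{n-1})\ge\operatorname{opt}(\underline\pi_{n-1})-M\varepsilon-Me^{-\kappa(\lambda-1)} .$$
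Since $\operatorname{opt}(\underline\pi_{n-1})>0$ and $\varepsilon\to0$, it follows that $\lambda$ is bounded. Finally, $F_H\le F_L$ gives
$$\lambda_{\theta,N}\le\frac{\mathbf E_\theta S}{\mathbf P_\theta(D)}\le\frac{\lambda}{1-\varepsilon}.\qquad ∎$$

#### 3.2.2 Theorem 1.1, necessary conditions

*Proof.* Consider an ADE with delay $n$. Lemma 3.3(a) gives the inequalities $(\tilde I_m)$. By (5), they imply $\underline\pi_{m-1}>p^*$ for all $m<n$. It remains to show that $\underline\pi_{n-1}\le p^*$.

Suppose not. Then $\lambda$ is bounded, by Section 3.2.1. Using $1-u\ge e^{-u/(1-u)}$ for $0\le u<1$, we obtain in either state
$$\mathbf P_\theta(k_n=0)\ge\prod_j\big(1-F_L(c_j)\big)-\varepsilon\ge\exp\Big(-\frac{\lambda}{1-F_L(\bar c)}\Big)-\varepsilon\ge\eta$$
for some $\eta>0$ and all large $N$.

Let $A_N$ be the event that player 1, if he saw no exit, would leave exactly at stage $n+1$. It depends only on his seed and his first $n$ payoffs. With $\alpha_n$ denoting the status of his opponents, as in Section 3.1.2,
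$$\{k_n=0,\ \tau_1=n\}=A_N\cap\{\alpha_n=\blacktriangle\}.$$
The two events on the right are independent given the state, and the second contains $\{k_n=0\}$. The definition of an ADE therefore gives
$$\eta\,\mathbf P_H(A_N)\le\mathbf P_H(k_{n+1}\ne k_n)\to0,\qquad \mathbf P_L(A_N)\ge\mathbf P_L(k_n=0,\ k_{n+1}=N)\ge\eta-o(1).$$
But $\mathbf P_L(A_N)=\mathbf E_H[\mathbf 1_{A_N}/R_n]$, where $1/R_n$ is integrable under $\mathbf P_H$ and does not depend on $N$. So $\mathbf P_H(A_N)\to0$ forces $\mathbf P_L(A_N)\to0$, a contradiction. ∎

#### 3.2.3 Theorem 1.1, sufficient conditions

*Proof of Proposition 1.2.* Fix $p\in(\underline\pi_{n-1},p^*)$, so that $F_L(p)>0$. For large $N$, (6) gives $w^i_n(p)<0$, hence $c_i>p$, for every $i$. Thus $\lambda\ge NF_L(p)$, and $\rho=e^{-\kappa\lambda}$ satisfies $N\rho\to0$.

Take $x$ from Lemma 3.2(a), and split $D$ into good news and bad news:
$$G=D\cap\{k_n\le x\},\qquad B=D\cap\{k_n>x\}.$$
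Both events are public at the end of stage $n$. We have $\mathbf P_L(G)\le\rho$ and $\mathbf P_H(B)\le\rho$.

Player $i$ does not gain by leaving at stage $n+1$ on $B\cap\{\tau_i>n\}$. By (1),
$$0\le\mathbf E\big[Y\mathbf 1_{B\cap\{\tau_i>n\}}\big]\le M\rho-(1-p_0)\,|\underline\theta|\;\mathbf P_L(B,\ \tau_i>n). \tag{8}$$

For each fixed $t\ge n$, he does not gain by staying exactly one more stage on $G\cap\{\tau_i=t\}$. This deviation changes his payoff by $\delta^t\,\mathbf E[\Theta\mathbf 1_{G\cap\{\tau_i=t\}}]$, which is therefore nonpositive. Divide by $\delta^t$ and sum over $t\ge n$. The events are disjoint, so
$$0\ge\mathbf E\big[\Theta\mathbf 1_{G\cap\{n\le\tau_i<\infty\}}\big]\ge p_0\,\overline\theta\;\mathbf P_H(G,\ n\le\tau_i<\infty)-M\rho. \tag{9}$$

A union bound over the players in (8) and (9) gives
$$\mathbf P_L(k_{n+1}<N)\le\varepsilon+\rho+\frac{MN\rho}{(1-p_0)|\underline\theta|},\qquad \mathbf P_H(k_l\ne k_n\text{ for some }l>n)\le\varepsilon+\rho+\frac{MN\rho}{p_0\overline\theta}.$$
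Both bounds tend to $0$. ∎

*Proof of the sufficient conditions.* Assume $\underline\pi_{n-1}<p^*$ and $(I_1),\dots,(I_{n-1})$. By Proposition 1.2, it suffices to find, for each large $N$, an equilibrium with no exit before stage $n$.

By $(I_1)$ and (5), $p_0>p^*$. Let $K$ be the set of cutoff strategies whose cutoffs are $0$ before stage $n$, lie in $[p^*,p_0]$ at stage $n$, and are arbitrary afterwards. As a countable product of compact intervals, $K$ is convex, compact and metrizable in the product topology. For $\mathbf c\in K^N$, let $\mathcal B_i(\mathbf c)$ be the set of elements of $K$ that are best replies of player $i$ to $\mathbf c$ *among all strategies*.

We apply the theorem of Fan and Glicksberg [Fan52, Gli52]: a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided that its values are nonempty and convex and its graph is closed. We check these hypotheses for $\prod_i\mathcal B_i$.

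*Nonempty values.* Every profile in $K^N$ has $\varepsilon=0$ and $\lambda\ge NF_L(p^*)$, where $F_L(p^*)>0$. By (2), Lemma 3.2 applies with $\bar c=p_0$. The numbers $V_m(\underline\pi_{m-1})$, for $m<n$, and $\operatorname{opt}(p_0)$ are positive. So Lemma 3.2(b) and (6) show that, for large $N$, every profile in $K^N$ satisfies
$$w^i_m(\underline\pi_{m-1})>0\quad(m<n),\qquad w^i_n(p^*)\le0<w^i_n(p_0).$$
In the decisions up to stage $n$, only the status $\blacktriangle$ occurs. At a stage $m<n$, the cutoff of Lemma 3.1 lies below the lowest possible belief $\underline\pi_{m-1}$, so it can be replaced by $0$. At stage $n$ it lies in $[p^*,p_0]$. Hence $K$ contains a best reply.

*Convex values.* Two elements of $\mathcal B_i(\mathbf c)$ both stay at stage 1. By Lemma 3.1, they almost surely take the same decisions afterwards. A belief that is on the same side of two cutoffs is on that side of each of their convex combinations. So a convex combination of the two families of cutoffs induces the same play almost surely, and is also a best reply.

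*Closed graph.* Let $\mathbf c^k\to\mathbf c$ in $K^N$. Almost surely, no belief $p^j_{t-1}$ with $t\ge n$ equals any of the countably many cutoffs in $\mathbf c$. On this event, the play up to any fixed stage is the same under $\mathbf c^k$ as under $\mathbf c$ once $k$ is large. By discounting and dominated convergence, payoffs are continuous on $K^N$. Being nonempty, $\mathcal B_i(\mathbf c)$ is the set of maximizers of $i$'s payoff over $K$. So $\mathcal B_i$ has a closed graph.

A fixed point is an equilibrium of the original game in which nobody leaves before stage $n$. This completes the proof of Theorem 1.1. ∎

#### 3.2.4 Theorem 1.3

*Proof.* As long as a player has seen no exit, his decisions depend only on his own payoffs and seed. So $D$ is an intersection of $N$ events, each concerning the data of one player. Under $\mathbf P_\theta(\cdot\mid D)$, the decisions at stage $n$ are therefore independent, and by symmetry they are identically distributed. Thus $k_n$ is binomial with parameters $N$ and $\lambda_{\theta,N}/N$. Its mean is bounded by Proposition 1.4.

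By hypothesis, there is $\eta>0$ with $\mathbf P(D,\ k_n\ge1)\ge\eta$ for large $N$. Since $F_H\le F_L$, we have $\mathbf P_L(S\ge1)\ge\mathbf P(S\ge1)\ge\eta$. Hence
$$\lambda_{L,N}\ge\mathbf P_L(D,\ S\ge1)\ge\eta-\varepsilon .$$
By equivalence of the payoff distributions, $\lambda_{H,N}$ is also positive for large $N$. The conclusion follows because, for fixed $k$,
$$\binom Nk\Big(\frac\mu N\Big)^k\Big(1-\frac\mu N\Big)^{N-k}\sim e^{-\mu}\frac{\mu^k}{k!}$$
uniformly for $\mu$ in bounded subsets of $(0,\infty)$. ∎

**Remark 1.** Nothing is lost by taking $n\ge2$. If $n=1$ and $p_0<p^*$, entering the game yields at most $\operatorname{opt}(p_0)<0$. So nobody enters, and both Proposition 1.2 and the sufficient conditions hold trivially.

The other statements do not extend to $n=1$, a case that [Sal] also treats as degenerate. A player who enters alone gets at most $\operatorname{myop}(p_0)+\delta\,\mathbf E[\operatorname{opt}(p^i_1)^+]$, which is $V_1(p_0)$ computed with $n=2$. By (5) and continuity, this is negative when $p_0$ is slightly above $p^*$. For such a prior it is an equilibrium for all $N$ players to leave at stage 1, although $\underline\pi_0>p^*$.
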